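# Enforcing Transitivity of Pairwise Preferences for All Loss Functions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The pairwise probabilities of a distribution over rankings are transitive with respect to the Łukasiewicz t-norm. Independently trained pairwise learners need not respect this constraint, and the best way to repair their predictions seems to depend on how changes are measured. We show that, up to absolute constants, it does not. A single transitive relation, computable in polynomial time, has the following property for all $k$ and $\eta$ simultaneously: if any transitive relation lies within $\eta$ of all but $k$ predictions, then ours lies within $O(\eta)$ of all but $O(k)$. It is therefore a constant-factor approximation for the number of changes, for every symmetric norm, and for the usual non-convex robust losses. The same holds for fitting symmetric or asymmetric distances by a metric. We also determine all t-norms that admit such a repair: they are exactly the bi-Lipschitz rescalings of the Łukasiewicz t-norm.

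## 1. Introduction

Learning by pairwise comparison splits a ranking problem into many small problems that are solved separately. This makes the approach efficient, but nothing forces the separate answers to fit together. Brinker, Fürnkranz and Hüllermeier (2007) showed that the probabilities $p_{ab}=\mathbb P(\lambda_a\succ\lambda_b)$ of any distribution over rankings satisfy

$$p_{ac}\ \ge\ p_{ab}+p_{bc}-1. \tag{1}$$

They asked how this condition should be imposed on an ensemble of pairwise learners, and mentioned the transitive closure as one candidate.

The difficulty is that the errors of an ensemble are of unknown kind. Most learners may be slightly inaccurate, some poor, and a few arbitrarily wrong. A repair designed for many small errors can spread a gross error over the whole relation. Conversely, the number of changed predictions says little when every prediction is noisy.

We show that no choice between these situations has to be made. Our main result (Theorem 2) constructs, from the predictions alone, one relation satisfying (1) that competes with every such relation at every error size. Since the true probabilities are among the competitors, the repair preserves the entire error profile of the ensemble up to constants. Theorem 3 shows that this is special to condition (1): no other t-norm admits such a repair, apart from bi-Lipschitz changes of scale.

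Section 2 compares the possible repair objectives, and Section 3 describes the algorithm. Its formal properties are established in Section 4. Section 5 discusses earlier work, and Section 6 concludes.

### 1.1 Notation

We identify the labels with their indices $1,\dots,m$. A *valued relation* assigns a number $R(a,b)\in[0,1]$ to all $a\neq b$. We treat two settings together.

- In the *reciprocal* setting, all relations satisfy $R(a,b)+R(b,a)=1$, and an *entry* is an unordered pair of labels.
- In the *general* setting there is no such restriction, and an entry is an ordered pair.

A t-norm $\top$ is an associative, commutative and monotone operation on $[0,1]$ with neutral element 1. A relation is *$\top$-transitive* if $R(a,c)\ge\top(R(a,b),R(b,c))$ for all distinct $a,b,c$. Without qualification, *transitive* refers to the Łukasiewicz t-norm $\max(x+y-1,0)$, that is, to (1).

The *deficit* of a triple $(a,b,c)$ is $R(a,b)+R(b,c)-1-R(a,c)$. The triple is *violated* if its deficit is positive. Two triples are *disjoint* if they share no entry.

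We write $\Delta_k(R,Q)$ for the $k$-th largest of the numbers $|R(e)-Q(e)|$, where $e$ ranges over the entries. It is 0 if $k$ exceeds the number of entries. Thus $\Delta_{k+1}(R,Q)\le\eta$ means that $Q$ is within $\eta$ of $R$ on all but at most $k$ entries.

## 2. Repairing Preference Relations

### 2.1 Repair for a Fixed Loss

The transitive closure is the least transitive relation above $R$, and it is very sensitive to single errors. Take the 0/1 relation of the ranking $1\succ\dots\succ m$ and reverse the preference between 1 and $m$. The closure is then identically 1, although one correction would suffice.

A second option is to minimize $\sum_e\rho(|R(e)-Q(e)|)$ over transitive $Q$ for a fixed loss $\rho$. This is a convex problem if $\rho$ is convex, but its solution may be poor for other losses. In the general setting, let $R(a,b_i)=R(b_i,c)=1$ for $i=1,\dots,n$, and let all other entries be 0. Least squares changes $2n+1$ entries, although it suffices to change $R(a,c)$.

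Minimizing the number of changes is NP-hard. For reciprocal 0/1 relations it is the feedback arc set problem in tournaments (Alon, 2006).

### 2.2 Universal Repair

We ask instead for a repair that does not refer to a loss (Figure 1).

---

**Given:** a valued relation $R$

**Find:** a transitive relation $R^*$ such that

$$\Delta_{ck+1}(R,R^*)\le c\,\Delta_{k+1}(R,Q)$$

for every transitive $Q$ and every integer $k\ge0$, where the integer $c$ depends neither on $R$ nor on $m$

Figure 1: Universal repair

---

The best competitor $Q$ may be different for each $k$. Even without computational restrictions, it is therefore not evident that $R^*$ exists.

## 3. Repair by Successive Tightening

The algorithm gives every prediction a tolerance, initially large enough for a transitive relation to exist within the tolerances. It then reduces them in stages. At each stage a few entries are *released*, meaning that their tolerances grow from then on, so that all others can shrink.

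### 3.1 Arcs and Tours

Put $h=0$ in the reciprocal setting and $h=1$ in the general setting. An *arc* $\alpha=(a,b,s)$ leads from $a$ to $b\ne a$ and has an integer *level* $0\le s\le h$. Its *reverse* is $\bar\alpha=(b,a,h-s)$. The entry $(a,b)$ owns two mutually reverse arcs, with weights

$$w(a,b,0)=1-R(a,b),\qquad w(b,a,h)=R(a,b).$$

Relations thus correspond to weight functions $w\ge0$ with $w(\alpha)+w(\bar\alpha)=1$.

The level and weight of a walk are the sums over its arcs. Two walks are *parallel* if they have the same start, end and level. A *tour* is a nonempty closed walk of level $h$, considered up to rotation. It is *simple* if it visits no label twice. A non-simple tour can be shortened by deleting a closed subwalk of level 0.

The tours of length two are the pairs $(\alpha,\bar\alpha)$. Tours of length three correspond to triples, and their weight is 1 minus the deficit.

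For $\alpha=(a,b,s)$ and $\beta=(b,c,s')$ with $a\ne c$ and $s+s'\le h$, let $\alpha\circ\beta=(a,c,s+s')$. Then

$$w(\alpha\circ\beta)-w(\alpha)-w(\beta)=\text{deficit of the triple }(\alpha,\beta,\overline{\alpha\circ\beta}). \tag{2}$$

A function $u\ge0$ on the arcs is *admissible* if every tour has $u$-weight at least 1. It suffices to check simple tours. Lemma 1 below turns an admissible $u$ into a transitive relation with weights at most $u$.

### 3.2 The Tightening Step

The input is an admissible function $u$, a set $X$ of released entries, and a number $t\ge0$. Let $E$ be the set of arcs owned by entries outside $X$. We require that $p=u-t$ satisfies

$$p(\alpha)\ge0,\qquad p(\alpha)+p(\bar\alpha)\ge1,\qquad p(\alpha\circ\beta)\le p(\alpha)+p(\beta) \tag{3}$$

whenever all arcs involved lie in $E$.

In a *marked tour*, each occurrence of an arc is marked as *paid* or *free*. A paid arc must lie in $E$ and has price $u(\alpha)-t$. A free arc is arbitrary and has price $u(\alpha)+32t$.

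Choose $\varepsilon>0$ such that every simple marked tour of price below 1 has price below $1-m\varepsilon$. The *profit* of a marked tour $C$ with $|C|$ arcs is

$$1-\operatorname{price}(C)-\varepsilon|C|.$$

A *packing* assigns masses $\mu(C)\ge0$ to finitely many marked tours. The *load* $L(\alpha)$ is the total mass of the paid occurrences of $\alpha$, and we require $L(\alpha)\le1$. Free occurrences are not restricted.

The step computes a packing of maximum total profit. It adds to $X$ every entry that owns an arc of load 1, obtaining $X'$. It returns $X'$ and

$$u'(\alpha)=\begin{cases}u(\alpha)+32t&\text{if }\alpha\text{ is owned by an entry of }X',\\ u(\alpha)-t&\text{otherwise.}\end{cases}$$

An optimal packing exists. Shortening a non-simple tour strictly increases its profit and increases no load, and tours of negative profit can be dropped. Only finitely many marked tours remain. Since $u$ is admissible, each of them contains a paid arc, and so has mass at most 1.

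### 3.3 The Algorithm

1. Repeatedly select a violated triple of largest deficit among those disjoint from all triples selected before. Let $\delta_1\ge\delta_2\ge\cdots$ be the selected deficits, continued by zeros.
2. Put $n_0=0$, $n_j=54^j$ for $j\ge1$, and $t_j=\delta_{n_j+1}$. Let $J$ be the first index with $t_J=0$. Let $F_j$ consist of the entries of the first $n_j$ selected triples, or of all of them if there are fewer.
3. Start with $u_0=w+t_0$ and $X_0=\emptyset$. For $j=1,\dots,J$, obtain $u_j$ and $X_j$ by applying the tightening step to $u_{j-1}$, the set $X_{j-1}\cup F_j$, and $t=t_{j-1}-t_j$.
4. Apply Lemma 1 to $u_J$ and output the resulting relation $R^*$.

## 4. Formal Analysis

We first consider the running time (Section 4.1), and then prove that the repair is universal (Section 4.2). Section 4.3 treats other t-norms, and Section 4.4 discusses consequences and limitations.

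### 4.1 Complexity

**Theorem 1** *For rational input, the algorithm runs in polynomial time.*

**Proof:** There are $O(\log m)$ tightening steps. Their preconditions are verified in the proof of Theorem 2. If $d$ is a common denominator of the input, all prices are multiples of $1/d$, so we may take $\varepsilon=1/(2md)$.

Only tours with at most $m$ arcs are needed. For each starting label, these are paths in an acyclic network of polynomial size, whose nodes record the current label, the accumulated level and the number of steps. Loads and total profit are linear in the flows on these networks. By path decomposition, the packing problem is a linear program of polynomial size.

Step 1 requires sorting the triples, and Step 4 consists of shortest path computations. □

### 4.2 Simultaneous Loss Minimization

#### 4.2.1 Preliminaries

**Lemma 1** *If $u$ is admissible, there is a transitive relation whose weights satisfy $w^*\le u$.*

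**Proof:** Process the entries one at a time. Let $\alpha,\bar\alpha$ be the arcs of the current entry. Let $y$ be the least current weight of a walk parallel to $\alpha$, truncated at 1, and define $\bar y$ likewise for $\bar\alpha$. Admissibility gives $y+\bar y\ge1$.

Replace $u(\alpha)$ by $y$ and $u(\bar\alpha)$ by $1-y$. Both values are nonnegative, and neither has increased, because $1-y\le\bar y\le u(\bar\alpha)$.

The tour $(\alpha,\bar\alpha)$ now has weight 1. Any other simple tour contains at most one of these two arcs. If it contains $\alpha$, its weight is at least $y+\bar y$. If it contains $\bar\alpha$, its weight is at least $(1-y)+y$. Hence the function remains admissible.

At the end, reverse arcs have weights summing to 1, so the function represents a relation. This relation is transitive because all tours of length three have weight at least 1. □

#### 4.2.2 The Cost of One Step

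Consider a tightening step whose input satisfies (3), and fix the loads $L$ that it computes. The optimal packings with these loads form a compact convex set. For the analysis, choose a member $\mu$ that maximizes $-\sum_C\mu(C)\log\mu(C)$. We call $C$ *used* if $\mu(C)>0$.

**Lemma 2** *The packing $\mu$ has the following properties.*

*(a) Every used tour is simple, has at least four arcs, and has at least 32 times as many paid arcs as free arcs.*

*(b) If $\alpha,\beta$ are consecutive paid arcs of a used tour, then $\alpha\circ\beta\notin E$ or $L(\alpha\circ\beta)=1$.*

*(c) Let two used tours be split into nonempty marked paths as $UV$ and $U'V'$, with $U$ parallel to $U'$. Then $UV'$ and $U'V$ are used, and*

$$\mu(UV)\,\mu(U'V')=\mu(UV')\,\mu(U'V).$$

**Proof:** (a) As seen in Section 3.2, every optimal packing uses only simple tours of nonnegative profit. Such tours have price below 1. A tour with $i$ paid and $j$ free arcs has price at least $1-ti+32tj$, so $i>32j$.

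It remains to exclude tours consisting of two or three paid arcs. The former have price at least 1 by (3). For a tour $(\alpha,\beta,\gamma)$ we have $\alpha\circ\beta=\bar\gamma\in E$, so its price is at least $p(\bar\gamma)+p(\gamma)\ge1$.

(b) Otherwise, replace $\alpha,\beta$ by the paid arc $\alpha\circ\beta$ on a small part of the tour's mass. The packing stays feasible. By (3) the price does not increase, and the tour becomes shorter, so the profit increases.

(c) Assume $U\ne U'$ and $V\neq V'$, since the claim is trivial otherwise. Remove a small mass $\theta$ from each of $UV$ and $U'V'$, and add it to each of $UV'$ and $U'V$. Loads and total profit are unchanged. The new packing is therefore optimal, so all four tours are simple, and they are distinct.

If one of the new tours had mass zero, the entropy would have derivative $+\infty$ at $\theta=0$. Hence all four masses are positive, and $\theta$ may have either sign. The derivative must then vanish, which is the asserted identity. □

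The next lemma is the core of the argument. The idea is that used tours have more shortcuts than paid arcs, by a fixed factor. By (b), the surplus must consist of released arcs.

**Lemma 3** *The function $u'$ is admissible, and $|X'|\le27\,|X|$.*

**Proof:** By (3), $u'\ge0$. Suppose that a simple tour has $u'$-weight below 1. Mark its arcs as free if they are owned by $X'$, and as paid otherwise. This marked tour has positive profit, and its paid arcs have loads below 1. A small mass of it could be added to the packing, contradicting optimality. So $u'$ is admissible.

Let $M=\sum_{\alpha\in E}L(\alpha)$, and let $N=2|X|$ be the number of arcs outside $E$. Since $|X'|\le|X|+M$, it suffices to prove $M\le13N$. We may assume $M>0$.

*Windows.* A *window* $\omega$ is a sequence of two or three consecutive paid arcs of a used tour. Let $q(\omega)$ be the total mass of the tours containing it as a paid sequence. Let $W_2$ and $W_3$ be the sums of $q$ over the windows of length two and three, and put $W=W_2+W_3$.

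A tour with $i$ paid and $j$ free arcs has between $i-j$ and $i$ windows of length two, and at least $i-2j$ of length three. By Lemma 2(a),

$$W\ge\frac{61}{32}M,\qquad \frac{W_3}{W}\ge\frac{15}{31}. \tag{4}$$

With each window we associate four arcs:

- its first arc $\alpha$ and its last arc $\beta$;
- the composite $\varphi$ of all its arcs but the last;
- the composite $\psi$ of all its arcs but the first.

For a window of length two, $\varphi=\alpha$ and $\psi=\beta$. Subscripts denote marginals of $q$. For instance, $q_{\alpha\varphi}(\omega)$ is the sum of $q$ over all windows having the same $\alpha$ and $\varphi$ as $\omega$.

Fix $\varphi$. By Lemma 2(c), the masses $\mu(UV)$ with $U$ parallel to $\varphi$ form a matrix of rank one. A window with this $\varphi$ consists of a paid path $U$ with one or two arcs, followed by $\beta$. Its mass is the sum of $\mu(UV)$ over all $V$ that start with the paid arc $\beta$. This is a function of $U$ times a function of $\beta$. Moreover, $U$ and the pair $(\alpha,\varphi)$ determine each other. This argument and its mirror image give

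$$q=\frac{q_{\alpha\varphi}\,q_{\varphi\beta}}{q_\varphi}=\frac{q_{\alpha\psi}\,q_{\psi\beta}}{q_\psi}. \tag{5}$$

*Four factors.* For an arc $\kappa$, let $r(\kappa)=L(\kappa)$ if $\kappa\in E$, and $r(\kappa)=1$ otherwise. On windows, define

$$A_1=\frac{q_{\alpha\varphi}\,q_{\alpha\psi}}{q_\alpha},\qquad A_2=\frac{q_{\varphi\beta}\,q_{\psi\beta}}{q_\beta},\qquad A_3=\frac{q\,r(\varphi)}{q_\varphi},\qquad A_4=\frac{q\,r(\psi)}{q_\psi}.$$

A paid occurrence of an arc starts at most two windows, so $q_\alpha\le2L(\alpha)$. Also $L(\alpha)\le r(\varphi)$: this is an equality for length two, and $r(\varphi)=1$ for length three by Lemma 2(b). Hence $q_\alpha\le2r(\varphi)$, and likewise $q_\beta\le2r(\psi)$. With (5) we obtain

$$A_1A_2A_3A_4=q^4\,\frac{r(\varphi)\,r(\psi)}{q_\alpha\, q_\beta}\ \ge\ \frac{q^4}{4}. \tag{6}$$

Grouping the windows by $\varphi$, respectively $\psi$, gives

$$\sum_\omega A_3\le M+N,\qquad\sum_\omega A_4\le M+N. \tag{7}$$

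*A saving in $A_1$ and $A_2$.* Fix the first arc $\alpha$. A window is then determined by $(\varphi,\psi)$. Summing the expression for $A_1$ over all pairs $(\varphi,\psi)$ would give $q_\alpha$. We show that some pairs belong to no window.

Put $v(\gamma)=\sum_\beta q(\alpha,\gamma,\beta)$, and note that $v(\gamma)\le q(\alpha,\gamma)$. For arcs $\gamma,\gamma'$ with positive $v$, the pair $(\varphi,\psi)=(\alpha\circ\gamma,\gamma')$ contributes at least $v(\gamma)v(\gamma')/q_\alpha$ to the unrestricted sum. This pair occurs only if there is a window $(\alpha,\gamma,\beta)$ with $\gamma\circ\beta=\gamma'$. That is impossible for $\gamma=\gamma'$.

For $\gamma\ne\gamma'$, the pairs for $(\gamma,\gamma')$ and $(\gamma',\gamma)$ cannot both occur. Otherwise there is also a window $(\alpha,\gamma',\beta')$ with $\gamma'\circ\beta'=\gamma$. By Lemma 2(c), we may replace $\gamma'$ by the parallel path $\gamma,\beta$ in a used tour containing this second window. The resulting used tour contains $\gamma,\beta,\beta'$ and visits the end of $\gamma$ twice, contradicting Lemma 2(a).

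The absent pairs thus contribute at least $(\sum_\gamma v(\gamma))^2/(2q_\alpha)$. Summing over $\alpha$ and applying the Cauchy–Schwarz inequality yields

$$\sum_\omega A_1\le W-\frac{W_3^2}{2W}. \tag{8}$$

Fixing the last arc and reading the windows backwards gives the same bound for $A_2$.

*Conclusion.* By (6) and Hölder's inequality, $W^4/4\le\prod_{i=1}^4\sum_\omega A_i$. Inserting (7) and (8) and taking square roots gives

$$\frac{W^2}{2}\le\Big(W-\frac{W_3^2}{2W}\Big)(M+N).$$

Therefore, by (4),

$$M+N\ \ge\ \frac{W}{2-(W_3/W)^2}\ \ge\ \frac{61/32}{2-(15/31)^2}\,M=\frac{58621}{54304}\,M\ \ge\ \frac{14}{13}\,M .$$

Hence $M\le13N$. □

#### 4.2.3 The Universal Guarantee

**Theorem 2** *Let $K=8748$. In both the reciprocal and the general setting, the output $R^*$ is transitive, and for every transitive $Q$ and every integer $k\ge0$,*

$$\Delta_{Kk+1}(R,R^*)\ \le\ 33\,\delta_{k+1}\ \le\ 99\,\Delta_{k+1}(R,Q).$$

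**Proof:** We begin with the second inequality, assuming $\delta_{k+1}>0$. Each of the first $k+1$ selected triples has deficit at least $\delta_{k+1}$ under $R$, and at most 0 under $Q$. So each contains an entry on which $R$ and $Q$ differ by at least $\delta_{k+1}/3$. These $k+1$ entries are distinct.

For the first inequality, we show by induction on $j$ that

- $u_j$ is admissible;
- $u_j=w+t_j$ on the arcs of entries outside $X_j$;
- $|X_j|\le162\cdot54^j$.

Consider $j=0$. Merging consecutive arcs with (2) shows that a simple tour with $i$ arcs has $w$-weight at least $1-(i-2)t_0$. Hence $u_0$ is admissible, and the other two claims are immediate.

At stage $j\ge1$, the paid prices are $p=w+t_j$, so the first two conditions in (3) hold. By the greedy selection, a triple without an entry in $F_j$ has deficit at most $t_j$. For $\alpha,\beta,\alpha\circ\beta\in E$, equation (2) therefore gives

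$$p(\alpha\circ\beta)\le w(\alpha)+w(\beta)+2t_j=p(\alpha)+p(\beta).$$

Thus Lemma 3 applies. It shows that $u_j$ is admissible and that

$$|X_j|\le27\,\big(162\cdot54^{j-1}+3\cdot54^j\big)=162\cdot54^j.$$

The formula for $u_j$ outside $X_j$ holds by construction, which completes the induction.

An entry that is never released has $u_J=w$ on both arcs. If an entry first belongs to $X_i$, its increments telescope, and on both arcs

$$u_J=w+t_{i-1}+32\sum_{j=i}^J(t_{j-1}-t_j)=w+33\,t_{i-1}.$$

By Lemma 1, $R^*$ is transitive and $w^*\le u_J$. The differences $w^*-w$ on the two arcs of an entry are negatives of each other. Consequently, for every $j\le J$,

$$|R^*(e)-R(e)|\le33\,t_j\qquad\text{for all }e\notin X_j.$$

For $k=0$, take $j=0$. For $k\ge1$, take the least $j$ with $n_j\ge k$, or $j=J$ if that is smaller. Then $t_j\le\delta_{k+1}$ and $54^j\le54k$. Hence $|X_j|\le162\cdot54\,k=Kk$, as required. □

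**Corollary 1** *For every nondecreasing $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$ and every transitive $Q$,*

$$\sum_e\rho\big(|R(e)-R^*(e)|\big)\ \le\ K\sum_e\rho\big(99\,|R(e)-Q(e)|\big).$$

*Moreover, $\|R-R^*\|\le99K\,\|R-Q\|$ for every norm that is invariant under permutations and sign changes of the entries.*

**Proof:** Cut the sorted sequence $\Delta_i(R,R^*)$ into consecutive blocks of length $K$. By Theorem 2, each term of block $k+1$ is at most $99\,\Delta_{k+1}(R,Q)$. This proves the first claim.

For the second, write $R-R^*$ as a sum of $K$ vectors, each containing at most one term of every block. The norm is monotone in the sorted absolute values, so each of these vectors has norm at most $99\|R-Q\|$. □

This gives a constant-factor approximation whenever $\rho(99x)/\rho(x)$ is bounded. Examples are the number of changes, the powers $x^p$ for every $p>0$, truncated powers, and the Huber and Tukey losses.

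### 4.3 Connections with Other T-Norms

We say that a t-norm $\top$ *admits universal repair* if the problem of Figure 1, with $\top$-transitivity in the general setting, always has a solution for some fixed $c$. No restriction is placed on running time.

We use the structure theorem of Mostert–Shields and Ling (see Klement et al., 2000). For a continuous t-norm there are disjoint open intervals $(l_i,r_i)$ and continuous, strictly decreasing functions $g_i:[l_i,r_i]\to[0,\infty]$ with $g_i(r_i)=0$ such that

$$\top(x,y)=g_i^{-1}\big(\min\{g_i(x)+g_i(y),\,g_i(l_i)\}\big)\qquad\text{for }x,y\in[l_i,r_i], \tag{9}$$

and $\top(x,y)=\min(x,y)$ in all other cases.

#### 4.3.1 Characterization of Universal Repair

**Theorem 3** *A t-norm $\top$ admits universal repair if and only if there is an increasing bijection $f$ of $[0,1]$, with $f$ and $f^{-1}$ Lipschitz continuous, such that*

$$f(\top(x,y))=\max\{f(x)+f(y)-1,\,0\}. \tag{10}$$

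**Proof:** If $f$ exists, apply Theorem 2 to $f\circ R$ and transform the result back. The factor 99 is multiplied by the two Lipschitz constants.

Conversely, assume universal repair with constant $c$. Call $(x,y,z)\in[0,1]^3$ *valid* if $\top(x,y)\le z$. We first prove the following claim.

> (∗) Suppose an invalid $(x,y,z)$ is within $\eta$ of a valid triple in every coordinate. Then it can be made valid by changing only $x$ by at most $c\eta$, and also by changing only $z$ by at most $c\eta$.

For the statement about $x$, take labels $a,b,d_1,\dots,d_{c+1}$. Set $R(a,b)=x$, $R(b,d_i)=y$ and $R(a,d_i)=z$, and set all other entries to 0. Only the triples $(a,b,d_i)$ are violated.

Setting $R(a,b)$ to 0 repairs all of them. By the case $k=1$, a universal repair changes at most $c$ entries. For some $i$, it therefore leaves $(b,d_i)$ and $(a,d_i)$ unchanged, so its value on $(a,b)$ alone makes $(x,y,z)$ valid.

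Substituting the nearby valid triple for $(x,y,z)$ throughout also gives a $\top$-transitive relation. By the case $k=0$, no change made by the universal repair exceeds $c\eta$. The statement about $z$ follows in the same way from $c+1$ triples $(a,b_i,d)$ sharing the entry $(a,d)$. This proves (∗).

We apply (∗) three times.

- For $x<x'$, the triple $(x',y,\top(x,y))$ gives $\top(x',y)-\top(x,y)\le c\,(x'-x)$. Thus $\top$ is continuous.
- For $0<y<1$ and small $\eta>0$, the triple $(1,y,y-\eta)$ gives some $x\ge y$ with $\top(x,y)<y$. Hence $\top(y,y)<y$, and (9) consists of the single interval $(0,1)$, with a function $g$.
- For small $\eta>0$, the triple $(1,\eta,0)$ gives some $x>0$ with $\top(x,\eta)=0$. Hence $g(0)<\infty$.

It follows that $f=1-g/g(0)$ satisfies (10). Let $F=f^{-1}$. For $\theta>0$ and $0\le s\le s'\le1-\theta$, consider the invalid triple

$$\big(F(s'+\theta),\ F(1-s'+s),\ F(s)\big).$$

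The smallest change of its first coordinate that makes it valid is $F(s'+\theta)-F(s')$. For the third coordinate it is $F(s+\theta)-F(s)$. By (∗), each of these numbers is at most $c$ times the other.

Take $\theta=1/n$. The increments of $F$ over the intervals $[i/n,(i+1)/n]$ sum to 1. So every increment over an interval of length $1/n$ lies between $1/(cn)$ and $c/n$. Adding increments and using continuity gives

$$|s-s'|/c\ \le\ |F(s)-F(s')|\ \le\ c\,|s-s'|$$

for all $s,s'\in[0,1]$. □

In particular, neither the minimum nor the product admits universal repair.

#### 4.3.2 Counting Changes Only

If only the number of changes matters, a bound of the same kind holds far more generally.

**Theorem 4** *Let $\top$ be a continuous t-norm and $R$ a relation in the general setting. Suppose that an inclusion-maximal family of disjoint triples violating $\top$-transitivity has $n$ members. Then the least number of entries that must be changed to make $R$ $\top$-transitive lies between $n$ and $81n$.*

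**Proof:** The lower bound is immediate. For the upper bound, we construct numbers $x(e)\in[0,1]$ such that, for every entry $e=(a,b)$ and every simple path $U$ of entries from $a$ to $b$,

$$R(e)<\top(U)\quad\Longleftrightarrow\quad x(e)>\sum_{e'\in U}x(e'). \tag{11}$$

Here $\top(U)$ denotes the t-norm of the values of $R$ along $U$.

Divide the values of $R$ below 1 into blocks. Values in the same interval $[l_i,r_i)$ form a block, and every other value is a block by itself. Number the blocks $1,2,\dots$ from high values to low values. Put $\gamma=g_i$ on a block of the first kind and $\gamma=1$ otherwise. Replace an infinite $\gamma$ by a positive number exceeding $m$ times every finite $\gamma$ of its block.

Set $x(e)=0$ if $R(e)=1$, and $x(e)=B^j\gamma(R(e))$ if $R(e)$ lies in block $j$, where $B$ is large. Finally, scale all $x(e)$ into $[0,1]$.

Equivalence (11) is clear if $R(e)=1$ or if all values on $U$ equal 1. Otherwise, only the highest-numbered block $j$ occurring on $U$ affects $\top(U)$, and there are three cases.

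- If the block of $R(e)$ has a larger number than $j$, both sides of (11) hold for large $B$.
- If it has a smaller number, both sides fail for large $B$.
- If it is block $j$, the left side says that $\gamma(R(e))$ exceeds the sum of $\gamma$ over the values of $U$ in this block. For large $B$, the right side says the same.

There are finitely many pairs $(e,U)$, so one $B$ serves for all.

Let $w$ be the weights of the relation $1-x$, and let $t\ge0$ bound its deficits. Let $X$ consist of the $3n$ entries of the given family. By (11), every triple violated by $1-x$ meets $X$. As in the proof of Theorem 2, the tightening step therefore applies to $u=w+t$, $X$ and $t$. Lemma 3 gives a set $X'$ of at most $81n$ entries such that every tour avoiding $X'$ has $w$-weight at least 1. By (11), $R(e)\ge\top(U)$ whenever $e$ and $U$ avoid $X'$.

Define $R'(a,b)$ as the maximum of $\top(U)$ over the paths from $a$ to $b$ that avoid $X'$, and as 0 if there is none. Then $R'$ is $\top$-transitive and agrees with $R$ outside $X'$. □

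### 4.4 Consequences and Limitations

#### 4.4.1 Errors of the Pairwise Learners

Let $R$ be the predictions of the ensemble for some instance, and let $P$ be the true pairwise probabilities. By (1), $P$ is one of the competitors in Theorem 2. Combining the theorem with the triangle inequality gives

$$\Delta_{(K+1)k+1}(R^*,P)\ \le\ 100\,\Delta_{k+1}(R,P)\qquad\text{for all }k\ge0.$$

Thus, if all but $k$ learners are accurate to within $\eta$, then all but $O(k)$ repaired predictions are accurate to within $100\eta$. The algorithm needs to know neither $k$ nor $\eta$, and no assumption is made on how the errors arise.

#### 4.4.2 Fitting Distances

Let $x$ be a nonnegative dissimilarity matrix, scaled into $[0,1]$. The relation $1-x$ is transitive exactly if $x$ satisfies the triangle inequality. Truncating a competitor at 1 preserves the triangle inequality and increases no error. Theorem 2 therefore gives a universal repair for asymmetric distances.

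If $x$ is symmetric, take the entrywise maximum of the repaired matrix and its transpose. This is a pseudometric, and the guarantee holds for unordered pairs with $2K$ in place of $K$.

#### 4.4.3 Limitations

The constants are large and have not been optimized, and we have not evaluated the method empirically. Moreover, for $m\ge6$, condition (1) is not sufficient for a relation to arise from a distribution over rankings (see Fishburn, 1992). We enforce (1) only.

## 5. Related Work

Valued preference relations and their transitivity are treated by Fodor and Roubens (1994). Naessens et al. (2002) give algorithms for transitive closures.

The closest results concern symmetric distances. Brickell et al. (2008) compute the nearest metric in a given $\ell_p$ norm with $p\ge1$. Minimizing the number of changes was introduced by Gilbert and Jain (2017) and Fan et al. (2018), and Cohen-Addad et al. (2022) obtained an $O(\log m)$-approximation. Tan and Teske (2026) bound the number of changes in terms of disjoint violated triangles, with a constant that depends on the range of the distances.

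The recent preprint *Metric Repair and Testing via Metric Nearness* (2026) gives the first constant factor for the number of changes. It shows that an $\ell_1$-nearest metric is a 6.174-approximation, by bounding the total load of an optimal packing of violated cycles. That strategy is also the basis of Lemma 3, and for this one objective on symmetric input the preprint's constant is much better than ours. Our lemma covers asymmetric and reciprocal relations, and its free arcs limit the size of the changes together with their number. This joint control allows the steps to be chained over all scales.

Solutions that approximate many objectives at once have been studied in scheduling and resource allocation (Azar et al., 2004; Kumar and Kleinberg, 2006). The comparison of sorted vectors in Figure 1 is in their spirit. We know of no earlier guarantee of this kind for transitive relations or metrics.

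## 6. Conclusions

We have shown that the transitivity condition obeyed by all ranking distributions can be imposed on pairwise predictions without choosing a loss function. One repair, computable in polynomial time, is optimal up to constants at every error size. Its cost can be read off, up to the same constants, from a greedy list of violated triples. Among all t-norms, the existence of such a repair characterizes the Łukasiewicz t-norm up to a bi-Lipschitz change of scale.

Several questions remain open. We do not know the best constants in Theorem 2, nor whether a single convex program, such as the $\ell_1$ projection, is already universal. We also do not know whether Theorem 4 extends to all discontinuous t-norms.

## References

Noga Alon. Ranking tournaments. *SIAM Journal on Discrete Mathematics*, 20(1):137–142, 2006.

Yossi Azar, Leah Epstein, Yossi Richter, and Gerhard J. Woeginger. All-norm approximation algorithms. *Journal of Algorithms*, 52(2):120–133, 2004.

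Justin Brickell, Inderjit S. Dhillon, Suvrit Sra, and Joel A. Tropp. The metric nearness problem. *SIAM Journal on Matrix Analysis and Applications*, 30(1):375–396, 2008.

Klaus Brinker, Johannes Fürnkranz, and Eyke Hüllermeier. Label ranking by learning pairwise preferences. Technical Report TUD-KE-2007-01, TU Darmstadt, 2007.

Vincent Cohen-Addad, Chenglin Fan, Euiwoong Lee, and Arnaud de Mesmay. Fitting metrics and ultrametrics with minimum disagreements. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science (FOCS-22)*, 2022.

Chenglin Fan, Benjamin Raichel, and Gregory Van Buskirk. Metric violation distance: Hardness and approximation. In *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms (SODA-18)*, 2018.

Peter C. Fishburn. Induced binary probabilities and the linear ordering polytope: A status report. *Mathematical Social Sciences*, 23:67–80, 1992.

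János Fodor and Marc Roubens. *Fuzzy Preference Modelling and Multicriteria Decision Support*. Kluwer Academic Publishers, 1994.

Anna C. Gilbert and Lalit Jain. If it ain't broke, don't fix it: Sparse metric repair. arXiv:1710.10655, 2017.

Erich Peter Klement, Radko Mesiar, and Endre Pap. *Triangular Norms*. Kluwer Academic Publishers, 2000.

Amit Kumar and Jon Kleinberg. Fairness measures for resource allocation. *SIAM Journal on Computing*, 36(3):657–680, 2006.

*Metric Repair and Testing via Metric Nearness*. Preprint, arXiv:2612.20704, 2026.

H. Naessens, H. De Meyer, and B. De Baets. Algorithms for the computation of T-transitive closures. *IEEE Transactions on Fuzzy Systems*, 10:541–551, 2002.

Zihan Tan and Theo Teske. Metric testing: A characterization of one-sided testability. arXiv:2611.01346, 2026.
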